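# One Period Away from Harmonic: The Approximability of Worst-Case Response Times

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how well the worst-case response time of the last of $n$ fixed-priority tasks on one processor can be approximated. Harmonic periods admit exact polynomial algorithms, while for arbitrary periods every constant factor is known to be NP-hard.

We prove NP-hardness for the factor $n^{1-\varepsilon}$, for every $\varepsilon>0$. This holds for jitter-free rate-monotonic systems in which all periods but one are harmonic and no job overruns its period by more than a $2^{-n}$ fraction. The hard instances have large binary numbers and a utilization close to one. The exponent is best possible: even with arbitrary periods and release jitter, a factor of order $n\log^2 n$ is not NP-hard unless NP = coNP.

We also show that a polynomial factor can be achieved in polynomial time, by a bound that satisfies the response time inequality, if and only if the shortest vector problem can be approximated within a polynomial factor. One direction of this equivalence gives a polynomial-time algorithm with ratio $2^{O(n\log\log n/\log n)}$, independent of the periods and the utilization. Finally, we transfer our reduction to the mixing set problem and to 4-block integer programs.

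## 1 Introduction

We consider preemptive fixed-priority scheduling of sporadic tasks on one processor. Exact response times are hard to compute, so they are often replaced by upper bounds. We ask how close to the truth an efficiently computable bound can be.

#### Model

There are $n\ge2$ tasks $\tau_1,\dots,\tau_n$, listed by decreasing priority. Task $\tau_i$ has an execution time $c_i\ge1$, a period $p_i\ge c_i$ and a release jitter $0\le\eta_i\le p_i$. All numbers are integers written in binary. We assume that $U=\sum_{i<n}c_i/p_i<1$. Periods are *harmonic* if, of any two, one divides the other.

#### Response Time Approximation

Call an integer $t\ge 0$ *feasible* if $\Phi(t)\le t$, where
$$\Phi(t)=c_n+\sum_{i<n}c_i\left\lceil\frac{t+\eta_i}{p_i}\right\rceil .$$
Following Deppert and Jansen [7], *response time computation* (RTC) is the problem of finding the least feasible integer $r_n$.

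A *$\rho$-estimate* is any number in $[r_n,\rho r_n]$. A *$\rho$-approximation* is a $\rho$-estimate that is itself feasible, so that one evaluation of $\Phi$ confirms it as an upper bound.

#### Related Work

Eisenbrand and Rothvoß [9] ruled out every constant factor for RTC unless P = NP, by a reduction from Diophantine approximation. They also proved that the Mixing Set problem is NP-hard [10]. Ekberg and Yi [11] proved that deciding schedulability is NP-hard; see [8] for the role of jitter in that question. To our knowledge, no hardness result for a factor $n^{\Omega(1)}$ was known for RTC.

For harmonic periods, Bonifaci et al. [4] compute $r_n$ in polynomial time when there is no jitter. Deppert and Jansen [7] handle jitter through a duality with Mixing Set. They also derive from [9] that 4-block integer programs with $1\times1$ blocks have no constant-factor approximation unless P = NP.

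For arbitrary periods, approximation schemes such as [12] measure their error in processor speed and do not bound the ratio to $r_n$. The usual linear upper bound can be off by any factor already for two tasks. For $c_1=p_1-1$, $c_2=1$ and no jitter we have $r_2=p_1$, but $(c_1+c_2)/(1-U)=p_1^2$.

Our gap comes from recent work on codes and lattices. OpenAI [23] used power sums to prove polynomial-factor hardness of the closest vector problem. Song proved that the nearest codeword problem of length $N$ is NP-hard to approximate within $N^{1-\varepsilon}$; see Gao's account [14].

Our algorithm uses the rounding and flatness steps of Lenstra [21]. Its closest relative is the cut-or-average algorithm of Dadush, Eisenbrand and Rothvoss [6]. In exponential time, that algorithm finds a lattice point in a dilate of a convex body or shows that the body has none.

| Factor | Status of RTC |
|---|---|
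| $1$, harmonic periods | polynomial time [4, 7] |
| any constant | NP-hard [9] |
| $n^{1-\varepsilon}$ | NP-hard, even with one non-harmonic period \* |
| $Cn\log^2(2n)$ | not NP-hard unless NP = coNP \* |
| some polynomial in $n$ | approximable in polynomial time iff the shortest vector problem is \* |
| $2^{O(n\log\log n/\log n)}$ | polynomial time \* |

*Table 1. Approximability of RTC. Here $C$ is an absolute constant, and results marked \* are proved below.*

#### Our Contribution

Our lower bounds hold for a restricted class. Call a system *nearly harmonic* if it has the following three properties.

1. It is jitter-free, its total utilization is below $1$, and $p_1<\dots<p_n$, so the priorities are rate-monotonic.
2. The periods $p_2,\dots,p_n$ are harmonic.
3. We have $r_n\le p_n$, and for $i<n$ every job of $\tau_i$ completes within $(1+2^{-n})p_i$ time units of its release.

**(a) Hardness.** One non-harmonic period turns an exactly solvable problem into one that is hard to approximate (Section 3).

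**Theorem 1.** *For every fixed $\varepsilon\in(0,1)$ it is NP-hard to compute an $n^{1-\varepsilon}$-estimate of $r_n$, even for nearly harmonic systems.*

In these systems $r_n$ is also the length of the synchronous busy period, because $r_n\le p_n$. That length is the same under every work-conserving policy, including earliest-deadline-first, so the theorem applies to it as well.

**(b) The limit of NP-hardness.** Lower bounds on $r_n$ that are within a near-linear factor of the truth have short proofs (Section 4.2).

**Theorem 2.** *There are a function $\rho_0(n)=O(n\log^2 n)$ and a polynomial-time verifier with the following property. For every task system and integer $k\ge1$, the verifier accepts some certificate of polynomial size if $r_n>\rho_0(n)k$, and accepts none if $r_n\le k$. If computing a $\rho_0(n)$-estimate is NP-hard, even under Cook reductions, then NP = coNP.*

**(c) Larger factors.** The shortest vector problem (SVP) asks for a shortest nonzero vector of a lattice in $\mathbb Q^d$, in the Euclidean norm. We give reductions in both directions (Sections 4.3 and 4.4).

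**Theorem 3.** *Let $\kappa$ and $\rho$ be nondecreasing, polynomial-time computable functions whose values at $n$ are integers in $[1,2^n]$.*

1. *With an oracle for SVP within $\kappa(d)$, an $O(n^3\kappa(n)^2)$-approximation of $r_n$ can be computed in polynomial time for every task system.*
2. *With an oracle for $\rho(n)$-approximations on nearly harmonic systems, SVP can be solved within $3d\,\rho(2d+3)$ in polynomial time.*

A polynomial-factor approximation for RTC would therefore refute the worst-case assumption behind lattice-based cryptography [1]. On the other hand, SVP can be solved within $2^{O(d\log\log d/\log d)}$ in deterministic polynomial time [13, 22]. Part 1 turns this into an algorithm for RTC.

**Corollary 4.** *For every task system, a $2^{O(n\log\log n/\log n)}$-approximation of $r_n$ can be computed in deterministic polynomial time.*

We know of no earlier polynomial-time algorithm for RTC whose ratio depends on $n$ alone.

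**(d) Integer programs.** Feasibility of an integer program in standard form with $m$ variables reduces to RTC with $m+2$ tasks. Also, the constant in the 4-block hardness result of [7] can be replaced by $n^{1-\varepsilon}$ (Section 5).

#### Response Times and Dilations

Our results rest on one picture: computing $r_n$ amounts to finding the least dilate of a polytope that contains an integer point.

For the lower bounds, the harmonic tasks read a point in time as a sequence of digits. The leading digit is the dilation factor, and the other digits form an integer vector. The one remaining task tests a linear congruence in these digits.

For the upper bounds, suppose that a large dilate contains no integer point. Then the original polytope is so thin that all its integer points lie in a single hyperplane. Hence the dimension can be reduced without branching.

Theorem 1 has two limitations. First, its instances have exponentially large periods and an exponentially small value of $1-U$. Large numbers are unavoidable unless P = NP, since RTC is pseudo-polynomial when the total utilization is at most $1$ [7]. Second, property 3 allows a tiny overrun. The theorem does not cover systems in which all higher-priority tasks are promised to finish within their periods.

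#### Notation

We write $[m]=\{1,\dots,m\}$, $\mathbf 1$ for the all-ones vector, and $\|\cdot\|$ for the Euclidean norm. Running times count bit operations. A lattice $\Lambda$ has dual $\Lambda^*$ and successive minima $\lambda_i(\Lambda)$. A basis $b_1,\dots,b_d$ has Gram–Schmidt vectors $b_1^*,\dots,b_d^*$. The *width* of a compact set $K$ along $v$ is $\max_{u,u'\in K}v^\top(u-u')$.

## 2 Preliminaries

We describe RTC by a polyhedron, define the dilation problem, and collect some lattice tools.

### 2.1 The Response Time Polyhedron

For $x\in\mathbb R^{n-1}$ let $t(x)=c_n+\sum_{i<n}c_ix_i$, and put
$$\mathcal P=\{x : p_ix_i\ge t(x)+\eta_i\ \text{ for all } i<n\},\qquad \mathcal P_k=\{x\in\mathcal P: t(x)\le k\}.$$

**Observation 5.**

1. *Every $x\in\mathcal P$ has positive entries and satisfies $\|x\|<t(x)$.*
2. *If $x\in\mathcal P$ is integral, then $t(x)$ is feasible. The least such value is $r_n$.*
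3. *If $x\in\mathcal P_k$ and $\mu\ge1$, then $\mu x\in\mathcal P_{\mu k}$.*

*Proof.* For $x\in\mathcal P$ we have $t(x)\ge c_n+U\,t(x)$. Hence $t(x)>0$ and $x_i\ge t(x)/p_i>0$, which gives $\|x\|\le\sum_{i<n} c_ix_i<t(x)$.

If $x\in\mathcal P$ is integral, then $x_i\ge\lceil(t(x)+\eta_i)/p_i\rceil$, so $\Phi(t(x))\le t(x)$. Conversely, the vector with entries $x_i=\lceil(r_n+\eta_i)/p_i\rceil$ satisfies $t(x)=\Phi(r_n)\le r_n$ and therefore lies in $\mathcal P$.

Finally, the constraints read $p_ix_i-\sum_{j<n}c_jx_j\ge c_n+\eta_i$. Their right-hand sides are positive, so they survive scaling by $\mu\ge1$. Also $t(\mu x)\le\mu\,t(x)$. ∎

Since $\Phi(t)\le Ut+2\sum_{i\le n} c_i$ and $1-U\ge1/\prod_{i<n}p_i$, the number $r_n$ has polynomial encoding length.

### 2.2 The Dilation Problem

A *dilation instance* $(A,b,W)$ consists of an integer matrix $A$ with $m\ge1$ columns, none of them zero, an integer vector $b$, and an integer $W\ge1$. An integer $k\ge1$ is *admissible* if there is a *witness* $y$ with
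$$Ay=kb,\qquad \|y\|_1<kW,\qquad y\in\mathbb Z^m_{\ge0}.$$
Congruences can be expressed in this form.

**Observation 6.** *Consider a system in $y\in\mathbb Z^m_{\ge0}$ that consists of equations $Ay=kb$, of $\nu$ congruences $H_iy\equiv kh_i\pmod{\mu_i}$, and of the bound $\|y\|_1\le kW$. In polynomial time one can compute a dilation instance with $m+\nu+1$ unknowns whose witnesses project exactly onto the solutions of the system, for every $k\ge1$.*

*Proof.* Reduce the entries of $H_i$ into $[0,\mu_i)$ and $h_i$ into $(-\mu_i,0]$. With new unknowns $u_0,\dots,u_\nu\ge0$, replace the congruences by $H_iy-\mu_iu_i=kh_i$ and the bound by $\mathbf 1^\top y+u_0=kW$. A solution $y$ of the old system gives integers $0\le u_i\le\|y\|_1+k$ for $i\in[\nu]$. Thus $\|(y,u)\|_1<kW'$ for $W'=(\nu+1)(W+1)$. The converse is immediate. ∎

### 2.3 Lattice Tools

We use the following known results.

- **Basis reduction** [20]. For a rational lattice, a basis with $\|b_j\|\le2^{(i-1)/2}\|b_i^*\|$ for all $j\le i$ can be computed in polynomial time.
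- **Flatness** [26, Theorem 8]. A convex body in $\mathbb R^d$ without integer points has width $O(d\log^2(2d))$ along some $v\in\mathbb Z^d\setminus\{0\}$.
- **Rounding** [15, Section 4.6; 21]. Given a full-dimensional rational polytope $K\subset\mathbb R^d$, one can compute in polynomial time a rational invertible matrix $F$ and a rational point $z$ such that $FK$ contains the unit ball around $z$ and lies in the ball of radius $O(d^{3/2})$ around $z$.
- **Transference** [3]. A lattice of rank $d$ satisfies $\lambda_d(\Lambda)\lambda_1(\Lambda^*)\le d$.
- **Nearest plane** [2]. Given a basis of a rational lattice of rank $d$ and a rational point $z$ in its span, a lattice point within distance $\frac12\sqrt d\max_i\|b_i^*\|$ of $z$ can be computed in polynomial time.

## 3 Hardness of Approximation

Fix a dilation instance $(A,b,W)$ with $m$ unknowns and an integer $g\ge1$ given in binary. We build, in polynomial time, a nearly harmonic system with $n=m+2$ tasks. Its response time reveals the least admissible $k$, provided that this is at most $g$.

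### 3.1 A Single Congruence

The first step is the classical aggregation of equations [5].

**Lemma 7.** *In polynomial time one can compute a modulus $M\ge2$ and integers $a_1,\dots,a_{m+1}$ with the following properties. We have $a_1=1$, and $a_1,\dots,a_m$ are coprime to $M$. For all $k\in[g]$ and $y\in\mathbb Z^m_{\ge0}$ with $\|y\|_1<kW$,*
$$Ay=kb\iff\sum_{j=1}^m a_jy_j\equiv ka_{m+1}\pmod M .$$

*Proof.* Let $A$ have $\nu$ rows, let $\Delta$ be the largest absolute entry of $A$ and $b$, and put $Z=g(W+1)\Delta+1$. For $v\in\mathbb Z^\nu$ write $\langle v\rangle=\sum_iZ^{i-1}v_i$. If $\|v\|_\infty<Z$, then $|\langle v\rangle|<Z^\nu$, and $\langle v\rangle=0$ only for $v=0$. This applies to $Ay-kb$ and to each column $A_j$ of $A$.

Let $a'_j=\langle A_j\rangle\ne0$ for $j\in[m]$, let $a'_{m+1}=\langle b\rangle$, and let $M=1+Z^\nu\prod_{j\le m}|a'_j|$. Then $Ay=kb$ holds if and only if $M$ divides $\langle Ay-kb\rangle=\sum_{j\le m}a'_jy_j-ka'_{m+1}$. The numbers $a'_1,\dots,a'_m$ are coprime to $M$. Multiply all $a'_j$ by the inverse of $a'_1$ modulo $M$. ∎

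### 3.2 The Task System

Let $L=gW+1$. For $j\in[m]$ let $B_j$ be the least integer with
$$B_j\ge2^nML\qquad\text{and}\qquad B_ja_j\equiv a_{j+1}\pmod M.$$
Put $P_0=1$ and $P_j=B_jP_{j-1}$, so that $P_j\equiv a_{j+1}\pmod M$ for $0\le j\le m$. Let $T=LP_m$. The tasks have no jitter and the following parameters.

| Task | Execution time | Period |
|---|---|---|
| $\tau_1$ | $(L-1)M$ | $LM$ |
| $\tau_{j+1}$ for $1\le j<m$ | $B_j-1$ | $LP_j$ |
| $\tau_{m+1}$ | $B_m-W$ | $LP_m$ |
| $\tau_n$ | $1$ | $LMP_m$ |

All these numbers have polynomial encoding length.

**Lemma 8.** *The system is nearly harmonic.*

*Proof.* The periods increase, and $p_2\mid p_3\mid\dots\mid p_n$. By telescoping, the tasks $\tau_1,\dots,\tau_j$ have utilization $1-1/(LP_{j-1})$ for $j\in[m]$, and $U=1-W/T$. Hence $U+1/p_n<1$. As $p_n$ is a multiple of all periods, we get $\Phi(p_n)=1+Up_n\le p_n$ and thus $r_n\le p_n$.

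Every job of $\tau_1$ completes within $c_1<p_1$. Now consider $\tau_{j+1}$ for $j\in[m]$. By Lehoczky's analysis [19], its response time is at most $\sup_{q\ge1}(t_q-(q-1)p_{j+1})$, where $t_q$ is any number with
$$t_q\ge qc_{j+1}+\sum_{i\le j}c_i\lceil t_q/p_i\rceil .$$
The number $H=LMP_{j-1}$ is a common multiple of $p_1,\dots,p_j$. Let $t_q$ be the least multiple of $H$ that is at least $qp_{j+1}$. Then
$$t_q-\sum_{i\le j}c_i\lceil t_q/p_i\rceil=\frac{t_q}{LP_{j-1}}\ge qB_j\ge qc_{j+1}.$$
So the response time is at most $p_{j+1}+H=(1+M/B_j)p_{j+1}\le(1+2^{-n})p_{j+1}$. ∎

**Lemma 9.**

1. *If $t\le gT$ is feasible, then $k=\lceil t/T\rceil$ is admissible, and a witness can be computed from $t$ in polynomial time.*
2. *If $k\le g$ is admissible, then $r_n\le kT$.*

*Proof.* For an integer $t\ge1$ define $x_j=\lceil t/(LP_j)\rceil$ for $0\le j\le m$, and let $k=x_m$. Then $x_j=\lceil x_{j-1}/B_j\rceil$ and $\lceil t/p_1\rceil=\lceil x_0/M\rceil$. Define the nonnegative integers
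$$e=M\lceil x_0/M\rceil-x_0,\qquad y_j=B_jx_j-x_{j-1}\quad(j\in[m]).$$
Summing $y_jP_{j-1}=P_jx_j-P_{j-1}x_{j-1}$ over $j$ gives
$$x_0=kP_m-\sum_{j=1}^my_jP_{j-1}\equiv ka_{m+1}-\sum_{j=1}^ma_jy_j\pmod M.\tag{1}$$
The demand of $\tau_1$ is $(L-1)(x_0+e)$. The demand of $\tau_2,\dots,\tau_{m+1}$ is
$$\sum_{j=1}^mB_jx_j-\sum_{j=1}^{m-1}x_j-kW=x_0+\|y\|_1-kW.$$
Using $L-1=gW$ we obtain
$$\Phi(t)=Lx_0+gWe+\|y\|_1+1-kW.\tag{2}$$

Suppose that $t\le gT$ is feasible. Then $t\ge1$, $k\le g$ and $\Phi(t)\le t\le Lx_0$. By (2),
$$gWe+\|y\|_1<kW\le gW.$$
Hence $\|y\|_1<kW$ and $e=0$, which means that $M\mid x_0$. Now (1) and Lemma 7 give $Ay=kb$.

Conversely, let $y$ be a witness for $k\le g$. Set $x_m=k$ and $x_{j-1}=B_jx_j-y_j$ for $j=m,\dots,1$. Since $0\le y_j<gW<B_j$, all $x_j$ are positive and $x_j=\lceil x_{j-1}/B_j\rceil$. So $t=Lx_0$ produces exactly these $x_j$ and $y_j$. By Lemma 7 and (1) we have $e=0$ and $t\le kT$. By (2), $t$ is feasible. ∎

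### 3.3 A Near-Linear Gap

It remains to find dilation instances in which either $1$ is admissible or no small $k$ is. We obtain them from sparse solutions of linear systems over prime fields.

A congruence modulo a prime $\pi$ is useless when $\pi$ divides $k$, because the zero vector then satisfies it. We therefore use many primes at once, and we need a reduction that is uniform in the prime.

Our source problem is positive 1-in-3-SAT, which is NP-complete [27]. Given 3-element subsets $C$ of $[N]$, called clauses, it asks for $\xi\in\{0,1\}^N$ with $\sum_{j\in C}\xi_j=1$ for all $C$.

**Proposition 10.** *Fix an integer $s\ge4$. Given an instance of positive 1-in-3-SAT with $N\ge4s$ variables and an odd prime $\pi\le N$, one can compute in time polynomial in $N$ a linear system over $\mathbb F_\pi$ with at most $N^{s^2+4s+6}$ unknowns such that the following holds.*

1. *If the instance is satisfiable, the system has a $0/1$ solution with at most $N^{s+6}$ ones.*
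2. *Otherwise, every solution has more than $N^{s^2-2}$ nonzero entries.*

This is Song's nearest codeword gap [14] in the form that we need, and we do not claim the gap as new. Appendix A gives a full proof, including the uniformity in $\pi$.

*Proof of Theorem 1.* Choose $s\ge4$ with $s^2-s-9\ge(1-\varepsilon)(s^2+4s+8)$, and put
$$W=N^{s+7},\qquad g=N^{s^2-s-9}.$$
The product of the odd primes up to $N$ grows exponentially in $N$. After adding unused variables, we may assume that this product exceeds $g$ and that $N\ge4s$.

For every odd prime $\pi\le N$ take the system $H^{(\pi)}y=h^{(\pi)}$ of Proposition 10. After Gaussian elimination it has at most $N^{s^2+4s+6}+1$ rows. With separate nonnegative integer vectors $y^{(\pi)}$, consider
$$H^{(\pi)}y^{(\pi)}\equiv k\,h^{(\pi)}\pmod\pi\quad\text{for all }\pi,\qquad\sum_\pi\|y^{(\pi)}\|_1\le kW.\tag{3}$$
If the instance is satisfiable, then (3) is solvable for $k=1$.

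Conversely, suppose that (3) is solvable for some $k\in[g]$. One of the primes $\pi$ does not divide $k$. Over $\mathbb F_\pi$, the vector $k^{-1}y^{(\pi)}$ solves the system for $\pi$ and has at most $kW\le N^{s^2-2}$ nonzero entries. So the instance is satisfiable.

Apply Observation 6 to (3), and then apply the construction of Section 3.2 with this $g$. We get a nearly harmonic system with
$$n\le2N^{s^2+4s+7}+N+3\le N^{s^2+4s+8}$$
tasks, so $n^{1-\varepsilon}\le g$. By Lemma 9, we have $r_n\le T$ if the instance is satisfiable, and $r_n>gT$ otherwise. Thus an $n^{1-\varepsilon}$-estimate is at most $gT$ exactly in the satisfiable case. ∎

## 4 Certificates and Algorithms

We now allow arbitrary periods and release jitters.

### 4.1 Dimension Reduction without Branching

Fix an integer $k\ge1$. A *frame* is an integer matrix $V$ with $d\ge0$ linearly independent columns such that every integer point of $\mathcal P_k$ lies in $V\mathbb Z^d$. The identity matrix is a frame. Since $0\notin\mathcal P$, a frame with no columns proves that $r_n>k$.

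For a frame with $d\ge1$ and an integer $\omega\ge1$, let
$$K=\{u\in\mathbb R^d:Vu\in\mathcal P_k\},\qquad K_\omega=\{\mu u:u\in K,\ \omega\le\mu\le2\omega\}.$$
By Observation 5, $K$ is a polytope, possibly empty. A *cut* is a vector $v\in\mathbb Z^d\setminus\{0\}$ with $|v^\top u|<1$ for all $u\in K$. Linear programming decides in polynomial time whether a given vector is a cut.

**Lemma 11.** *Given a frame and a cut, one can compute in polynomial time a frame with fewer columns, each of length at most $2^nk$.*

*Proof.* If $Vu\in\mathcal P_k$ with $u\in\mathbb Z^d$, then $v^\top u$ is an integer of absolute value below $1$. So all integer points of $\mathcal P_k$ lie in the lattice $\{Vu:u\in\mathbb Z^d,\ v^\top u=0\}$, which has rank $d-1$.

Compute a reduced basis $b_1,\dots,b_{d-1}$ of this lattice. Let $j$ be the largest index with $\|b_j^*\|<k$, or $j=0$ if there is none. A lattice vector whose last nonzero coefficient has index $i>j$ has length at least $\|b_i^*\|\ge k$. By Observation 5 it is not in $\mathcal P_k$. Hence $(b_1,\dots,b_j)$ is a frame, and $\|b_i\|\le2^{(j-1)/2}\|b_j^*\|\le2^nk$ for $i\le j$. ∎

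The length bound does not depend on the old frame. Encoding lengths therefore stay polynomial when the lemma is applied repeatedly.

**Lemma 12.** *If $K$ does not span $\mathbb R^d$, a cut can be computed in polynomial time. Otherwise the following holds.*

1. *$K_\omega$ is a full-dimensional polytope, and an inequality description can be computed in polynomial time.*
2. *If $u\in K_\omega$ is integral, then $t(Vu)$ is feasible and at most $2\omega k$.*
3. *If $K_\omega$ has width below $\omega$ along $v\in\mathbb Z^d\setminus\{0\}$, then $v$ is a cut.*
4. *Every cut has polynomial encoding length.*

*Proof.* If $K$ does not span $\mathbb R^d$, compute its affine hull and take a nonzero integer vector orthogonal to $K$. Assume from now on that $K$ spans $\mathbb R^d$, and write $K=\{u:Cu\ge e\}$.

A point $u$ lies in $K_\omega$ if and only if $Cu\ge\mu e$ for some $\mu\in[\omega,2\omega]$. Eliminating the single variable $\mu$ gives the description in part 1. For $u\in K$, both $\omega u$ and $2\omega u$ lie in $K_\omega$, and their difference is $\omega u$. So $K_\omega$ is full-dimensional, and its width along any $v$ is at least $\omega|v^\top u|$. This proves parts 1 and 3.

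Part 2 follows from parts 2 and 3 of Observation 5. For part 4, let the rows of a matrix $S$ be $d$ linearly independent vertices of $K$. A cut satisfies $\|Sv\|_\infty<1$, and $S^{-1}$ has polynomial encoding length. ∎

### 4.2 Short Proofs of Lower Bounds

*Proof of Theorem 2.* Let $\omega=O(n\log^2n)$ be an integer that exceeds the flatness bound in all dimensions below $n$, and put $\rho_0=2\omega$.

A certificate is a sequence of at most $n-1$ vectors. The verifier starts from the identity frame. It checks that the next vector is a cut and then applies Lemma 11. It accepts if it reaches a frame with no columns. Acceptance implies $r_n>k$.

Now suppose that $r_n>2\omega k$, and consider any frame with $d\ge1$ that the verifier reaches. If $K$ does not span $\mathbb R^d$, Lemma 12 supplies a cut. Otherwise $K_\omega$ is a convex body, and it has no integer point by part 2 of that lemma. By flatness and part 3 there is again a cut. In both cases it has polynomial size. Hence an accepted certificate exists.

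For the last claim, we show that a nondeterministic machine can produce verified $\rho_0$-estimates. It guesses a feasible $t$, an integer $k\ge0$ with $t\le\rho_0(k+1)$, and a certificate for $r_n>k$. No certificate is needed for $k=0$. Every successful guess satisfies $r_n\le t\le\rho_0r_n$, and the choice $t=r_n$, $k=\lceil r_n/\rho_0\rceil-1$ succeeds.

Given a Cook reduction from SAT to $\rho_0$-estimation, the machine can answer all oracle queries in this way. This puts the complement of SAT in NP. ∎

### 4.3 From Short Vectors to Response Times

Write $\kappa=\kappa(n)$. Let $R=O(n^{3/2})$ be an integer bound on the rounding radius in all dimensions below $n$, and put $\omega=R\kappa^2\lceil n^{3/2}\rceil$.

**Lemma 13.** *Given a frame with $d\ge1$ and the SVP oracle, one can find in polynomial time a cut or an integer point of $K_\omega$.*

*Proof.* By Lemma 12 we may assume that $K_\omega$ is full-dimensional. Round it to get $F$ and $z$, and let $\Lambda=F\mathbb Z^d$. On input $\Lambda^*$, the oracle returns a vector $F^{-\top}v$ with $v\in\mathbb Z^d\setminus\{0\}$. The width of $K_\omega$ along $v$ is at most $2R\|F^{-\top}v\|$. If this number is below $\omega$, then $v$ is a cut.

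Otherwise $\lambda_1(\Lambda^*)\ge\omega/(2R\kappa)$, and transference gives $\lambda_d(\Lambda)\le2R\kappa d/\omega$.

We now compute an approximate Korkine–Zolotarev basis of $\Lambda$ in the standard way (cf. [18]). Given $b_1,\dots,b_{i-1}$, project $\Lambda$ orthogonally to these vectors and call the oracle. Make the answer primitive and lift it to $b_i\in\Lambda$. Among $d$ independent vectors of $\Lambda$ of length at most $\lambda_d(\Lambda)$, one has a nonzero projection. Thus
$$\|b_i^*\|\le\kappa\lambda_d(\Lambda)\le2R\kappa^2d/\omega .$$
This bounds the Gram determinants, and with them the denominators of the projections. Reducing the intermediate bases then keeps all numbers of polynomial size.

The nearest plane algorithm finds a point $Fu\in\Lambda$ within distance $R\kappa^2d^{3/2}/\omega\le1$ of $z$. Then $u$ is an integer point of $K_\omega$. ∎

**Algorithm 1** (Dilate-or-Cut). For $k=1,2,4,\dots$ do the following.

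1. Set $V$ to the identity frame.
2. While $V$ has a column, apply Lemma 13.
   - If it finds an integer point $u\in K_\omega$, return $t(Vu)$.
   - If it finds a cut, replace $V$ by the frame of Lemma 11.

*Proof of Theorem 3, part 1.* Each round takes at most $n-1$ steps. A round that ends without output proves $r_n>k$. So the algorithm stops in a round with $k<2r_n$, after polynomially many rounds. By Lemma 12 its output is feasible and at most $2\omega k<4\omega r_n$. Since $\omega=O(n^3\kappa^2)$, the claim follows. ∎

### 4.4 From Response Times to Short Vectors

*Proof of Theorem 3, part 2.* After scaling, let $\Lambda\subseteq\mathbb Z^d$, and let $b_1$ be one of its basis vectors. Put $\rho=\rho(2d+3)$ and $g=\rho\|b_1\|_1$. For each $i\in[d]$ consider the system
$$y-k\mathbf 1\in\Lambda,\qquad y_i=2k,\qquad\|y\|_1\le2dk,\qquad y\in\mathbb Z^d_{\ge0}.\tag{4}$$
By the Smith normal form, membership in $\Lambda$ is described by linear equations and at most $d$ congruences. Observation 6 and Section 3.2 turn (4) into a nearly harmonic system with at most $2d+3$ tasks.

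Call the oracle on this system. If it returns $t\le gT$, Lemma 9 gives a solution of (4) for $k=\lceil t/T\rceil$. Then $z=y-k\mathbf 1$ is a lattice vector with $z_i=k\ne0$ and $\|z\|\le3dk$. Output the shortest vector found over all $i$.

Let $z^\circ$ be a shortest nonzero vector of $\Lambda$, and let $k^\circ=\|z^\circ\|_\infty\le\lambda_1(\Lambda)$. After a change of sign, $z^\circ_i=k^\circ$ for some $i$. For this $i$, the vector $y=z^\circ+k^\circ\mathbf 1$ solves (4) with $k=k^\circ$. By Lemma 9 the oracle returns $t\le\rho k^\circ T\le gT$. So the output has length at most $3d\rho\,\lambda_1(\Lambda)$. ∎

## 5 Mixing Set and 4-Block Integer Programming

For a jitter-free system, Deppert and Jansen [7] show that $r_n\le k$ holds if and only if the Mixing Set instance
$$\min\Big\{s+\sum_{i<n}c_ix_i\ :\ s+p_ix_i\ge k\ \text{ for } i<n,\ \ s\in\mathbb Z_{\ge0},\ x\in\mathbb Z^{n-1}\Big\}$$
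has value at most $k-c_n$. The numbers $p_i$ are called its capacities. Both problems can express general integer programs of almost the same dimension.

**Corollary 14.** *Deciding whether $Ay=b$ has a solution $y\in\mathbb Z^m_{\ge0}$ reduces in polynomial time to RTC for a nearly harmonic system with at most $m+2$ tasks. It also reduces to Mixing Set with at most $m+1$ capacities, all but one of them harmonic.*

*Proof.* The case $A=0$ is trivial. Otherwise delete the zero columns of $A$. By [24] one can compute a number $W$ of polynomial encoding length such that a solvable system has a solution with $\|y\|_1<W$. By Lemma 9 with $g=1$, the system is solvable if and only if $r_n\le T$. The equivalence above gives the second claim. ∎

Jitter-free RTC is also the integer program
$$\min\Big\{t\ :\ t-\sum_{i<n}c_ix_i\ge c_n,\ \ p_ix_i-t\ge0\ \text{ for } i<n,\ \ (t,x)\in\mathbb Z^n_{\ge0}\Big\}.$$
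As noted in [7], this is a 4-block program with $1\times1$ blocks. Theorem 1 therefore gives the following.

**Corollary 15.** *For every fixed $\varepsilon\in(0,1)$, 4-block integer programs with $n$ nonnegative variables and inequality constraints are NP-hard to approximate within $n^{1-\varepsilon}$. This holds even if all blocks are $1\times1$, the objective is the first variable, and the right-hand side has one nonzero entry.*

## 6 Conclusion

Unless NP = coNP, the NP-hardness of approximating response times ends at the factor $n^{1\pm o(1)}$. Whether some polynomial factor can be reached efficiently is the same question as for the shortest vector problem. Both lower bounds need only one non-harmonic period.

Two questions remain open. First, our certificates and our hardness result leave the factors between $n^{1-o(1)}$ and $n\log^2n$ undecided. Second, the higher-priority tasks in our instances may overrun their periods by a $2^{-n}$ fraction. Can $r_n$ be approximated within a polynomial factor if they are promised not to overrun at all?

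## A Sparse Solutions over Small Prime Fields

We prove Proposition 10. The idea of constraining power sums to be low-degree polynomials is from [23]. Large exponents are compressed by the Parvaresh–Vardy encoding [17, 25]. The rank bound counts the zeros of a determinant with multiplicity, as in [16].

#### The System

Put
$$\beta=N^s,\qquad D=\beta^s,\qquad G=D/N^2=N^{s^2-2}.$$
Let $q$ be the least power of $\pi$ with $q\ge4s\beta N$. Then $q\le N^{s+3}$. Construct $\mathbb F_q$ and an extension $\mathbb K=\mathbb F_q(\theta)$ of degree $N$. This takes deterministic time polynomial in $\pi$, $N$ and $\log q$ [28].

There is one unknown $y_{ij,z,w}\in\mathbb F_\pi$ for all $i,j\in\{0,\dots,N\}$, $z\in\mathbb F_q$ and $w=(w_0,\dots,w_{s-1})\in\mathbb F_q^s$. These are $(N+1)^2q^{s+1}\le N^{s^2+4s+6}$ unknowns.

For $e=(e_0,\dots,e_{s-1})\in\{0,\dots,2\beta-2\}^s$ write $w^e=\prod_lw_l^{e_l}$, with $0^0=1$, and $|e|=\sum_le_l\beta^l$. The values $|e|$ cover $\{0,\dots,2D-2\}$. Let $\mu_{ij,e}\in\mathbb F_q[X]$ be the polynomial of degree below $q$ with
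$$\mu_{ij,e}(z)=\sum_wy_{ij,z,w}\,w^e\qquad\text{for all }z\in\mathbb F_q .$$
We impose the following conditions for all $i$, $j$, $e$ and all $0\le a<D$.

- **(C1)** $\deg\mu_{ij,e}\le q/2$.
- **(C2)** $\mu_{ij,e}(\theta)=\mu_{ij,e'}(\theta)$ whenever $|e|=|e'|$. Call this value $\sigma_{ij}(|e|)$.
- **(C3)** $\sigma_{ij}(\pi a)=\sigma_{ij}(a)^\pi$ if $\pi a<D$.
- **(C4)** $\sigma_{i0}(a+1)=\sum_{j=1}^N\theta^{j-1}\sigma_{ij}(a)$.
- **(C5)** $\sigma_{ii}(a)=\sigma_{i0}(a)=\sigma_{0i}(a)$, and $\sum_{j\in C}\sigma_{0j}(a)=\sigma_{00}(a)$ for every clause $C$.
- **(C6)** $\sigma_{00}(0)=1$.

Interpolation, evaluation and the map $x\mapsto x^\pi$ are $\mathbb F_\pi$-linear. In coordinates over $\mathbb F_\pi$ the conditions therefore form a linear system. For fixed $s$ it can be written down in polynomial time.

#### Satisfiable Instances

Let $\xi$ be a satisfying assignment. Put $\xi_0=1$ and $\alpha=\sum_{j=1}^N\xi_j\theta^{j-1}$. For $0\le l<s$ let $f_l\in\mathbb F_q[X]$ be the polynomial of degree below $N$ with $f_l(\theta)=\alpha^{\beta^l}$.

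Set $y_{ij,z,w}=\xi_i\xi_j$ if $w=(f_0(z),\dots,f_{s-1}(z))$, and $y_{ij,z,w}=0$ otherwise. This vector has at most $(N+1)^2q\le N^{s+6}$ ones.

We get $\mu_{ij,e}=\xi_i\xi_j\prod_lf_l^{e_l}$, since this product has the right values and degree at most $2s\beta N\le q/2$. Its value at $\theta$ is $\xi_i\xi_j\alpha^{|e|}$. So (C1) and (C2) hold with $\sigma_{ij}(a)=\xi_i\xi_j\alpha^a$, and (C3)–(C6) follow by substitution.

#### Sparse Solutions

Let $y$ be a solution with at most $G$ nonzero entries. We construct a satisfying assignment.

**Claim 16.** *For all $i,j$, the matrix $(\sigma_{ij}(a+a'))_{0\le a,a'<D}$ has rank at most $2G$.*

*Proof.* Consider the polynomial matrix $\mathsf M(X)=(\mu_{ij,e+e'})$, indexed by $e,e'\in\{0,\dots,\beta-1\}^s$. By (C2), the matrix in the claim is $\mathsf M(\theta)$. For $z\in\mathbb F_q$ we have
$$\mathsf M(z)=\sum_wy_{ij,z,w}\,(w^ew^{e'})_{e,e'}.$$
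This is a sum of at most $G$ matrices of rank one.

Take an $r\times r$ submatrix of $\mathsf M(X)$ with nonzero determinant and $r>G$. For each $z$, invertible row operations over $\mathbb F_q$ make $r-G$ of its rows vanish at $z$. Hence $(X-z)^{r-G}$ divides the determinant. By (C1) the determinant has degree at most $rq/2$. So $q(r-G)\le rq/2$, that is, $r\le2G$. All larger minors vanish identically, and in particular at $\theta$. ∎

Let $\overline{\mathbb K}$ be an algebraic closure of $\mathbb K$.

**Claim 17.** *For all $i,j$ there is a function $\varphi_{ij}:\overline{\mathbb K}\to\mathbb F_\pi$, nonzero at no more than $2G$ points, such that $\sigma_{ij}(a)=\sum_\gamma\varphi_{ij}(\gamma)\gamma^a$ for $0\le a<D$.*

*Proof.* We drop the indices $i,j$. By Claim 16, the first $2G+1$ columns of the matrix are dependent. So there is a monic polynomial $Q=\sum_lQ_lY^l$ of degree $r\le2G$ with
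$$\sum_lQ_l\,\sigma(a+l)=0\qquad(0\le a<D).$$
If $r=0$, take $\varphi=0$. Otherwise let $\mathcal L$ be the linear functional on $\overline{\mathbb K}[Y]$ that vanishes on all multiples of $Q$ and satisfies $\mathcal L(Y^a)=\sigma(a)$ for $a<r$. By the recurrence, $\mathcal L(Y^a)=\sigma(a)$ for all $a<D$.

Let $f$ be any polynomial, with remainder $\sum_{a<r}f_aY^a$ modulo $Q$. Then $f^\pi\equiv\sum_{a<r}f_a^\pi Y^{\pi a}$ modulo $Q$, and $\pi a<2GN\le D$ for $a<r$. So (C3) gives
$$\mathcal L(f^\pi)=\mathcal L(f)^\pi.\tag{5}$$
If $f$ vanishes at all roots of $Q$, then $Q$ divides $f^{\pi^l}$ for large $l$, and (5) gives $\mathcal L(f)=0$.

Let $\ell_\gamma$ be the Lagrange polynomials for the distinct roots $\gamma$ of $Q$. Put $\varphi(\gamma)=\mathcal L(\ell_\gamma)$ at these roots and $\varphi=0$ elsewhere. It follows that $\mathcal L(f)=\sum_\gamma\varphi(\gamma)f(\gamma)$ for all $f$. Finally, $\ell_\gamma^\pi-\ell_\gamma$ vanishes at all roots of $Q$. By (5) we get $\varphi(\gamma)^\pi=\varphi(\gamma)$, so $\varphi(\gamma)\in\mathbb F_\pi$. ∎

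Substitute Claim 17 into (C4) and (C5) for $0\le a\le D-2$. Each of the resulting identities involves at most $2G(N+1)\le D-1$ points $\gamma$. Vandermonde matrices are invertible, so the identities hold at each point separately:
$$\gamma\,\varphi_{i0}(\gamma)=\sum_{j=1}^N\theta^{j-1}\varphi_{ij}(\gamma),\tag{6}$$
$$\varphi_{ii}(\gamma)=\varphi_{i0}(\gamma)=\varphi_{0i}(\gamma),\qquad\sum_{j\in C}\varphi_{0j}(\gamma)=\varphi_{00}(\gamma).\tag{7}$$

By (C6) there is a point $\gamma$ with $\varphi_{00}(\gamma)\ne0$. Define $\xi_j=\varphi_{0j}(\gamma)/\varphi_{00}(\gamma)\in\mathbb F_\pi$ for $j\in[N]$. For $i=0$, equation (6) says that $\gamma=\sum_j\xi_j\theta^{j-1}$.

Insert this into (6) for $i\in[N]$. The elements $1,\theta,\dots,\theta^{N-1}$ are linearly independent over $\mathbb F_\pi$, so we may compare the coefficients of $\theta^{i-1}$. This gives $\xi_i\varphi_{i0}(\gamma)=\varphi_{ii}(\gamma)$. By (7) it follows that $\xi_i^2=\xi_i$, so $\xi\in\{0,1\}^N$.

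Again by (7), every clause satisfies $\sum_{j\in C}\xi_j\equiv1\pmod\pi$. The sum lies between $0$ and $3$, and $\pi\ge3$, so it equals $1$. Thus $\xi$ is a satisfying assignment, which proves Proposition 10. ∎
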